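# Robust utility maximization under convex portfolio constraints: the maximum principle without moment conditions and the optimal pricing measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust consumption and investment with a discounted entropy penalty in a Brownian market. The amounts invested lie in a closed convex set containing the origin. For strictly concave Inada utilities, a bounded nonnegative discount rate and an almost surely square integrable market price of risk, we prove that there is a unique saddle point. It is characterized by a maximum principle whose multiplier is a local martingale. No moment or asymptotic elasticity condition is needed.

We then ask when the multiplier is a true martingale. Let $a$ be the upper growth index at zero of the marginal utility of terminal wealth. Suppose that the marginal utility of consumption grows no faster, and that the market satisfies a Muckenhoupt condition with exponent $r$. For deterministic discounting, $a\ge 1/(1+r)$ is sufficient. Without intermediate consumption, it is also necessary for the property to hold in all such markets. For random discounting it remains sufficient when $a\neq1$, but the property can fail for the logarithm, even with zero risk premium.

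**Key words:** robust utility, entropy penalty, portfolio constraints, maximum principle, forward-backward system, Muckenhoupt condition.

**MSC Classification:** 91G10, 93E20, 60G44.

## 1. Introduction

Since Merton [15], the choice of consumption and investment has been studied as the maximization of an expected utility. An investor who doubts the reference model $P$ may solve instead
$$\sup_{c}\ \inf_{Q}\ \big\{E_Q[\text{utility of }c]+\text{penalty of }Q\big\}.$$

One line of work treats this problem by duality. See Schied [16] for terminal wealth and Wittmüss [19] for consumption, both without portfolio constraints. A second line follows Anderson, Hansen and Sargent [1] and takes a discounted relative entropy as the penalty. The inner problem is then described by a quadratic backward stochastic differential equation (BSDE), as shown by Skiadas [18] and by Bordigoni, Matoussi and Schweizer [2]. Faidi, Matoussi and Mnif [7] solved the outer problem in a complete market. Delarue and Lavigne [4] recently obtained a maximum principle for related min-max problems with linear dynamics and unbounded costs.

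For a known model, convex portfolio constraints were studied by Cvitanić and Karatzas [3], Schroder and Skiadas [17], and Larsen and Žitković [13]. The last paper assumes reasonable asymptotic elasticity, and its dual optimizer is finitely additive.

Our starting point is the paper of Matoussi, Mezghani and Mnif [14], which combines constraints with the entropy penalty; see [8] for an extension to state constraints. Its main results are the existence of an optimal plan and a maximum principle in which a probability measure $\tilde P^*\sim P$ prices that plan. They are stated under several restrictions:

- exponentials of all orders of the utilities are uniformly integrable over the admissible plans;
- the admissible set is stable under translations;
- the support function of the constraint set is continuous on a closed domain;
- the dual measures obey uniform moment and equi-integrability bounds.

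We improve on this in two ways.

First, we remove all of these restrictions. Under the standing assumptions (H1)–(H3) below, the value is finite, there is a unique saddle point, and the maximum principle holds with a positive local martingale as multiplier (Theorems 3.3, 4.2 and 5.1). This is a real extension: in Example 5.4, the problem restricted to exponentially integrable utilities has no solution.

Second, we give conditions on the data under which the multiplier is the density of a probability measure $\tilde P^*$. Let $\bar U$ be the utility of terminal wealth and put
$$a:=\limsup_{z\downarrow0}\frac{\log \bar U'(z)}{\log(1/z)}\in[0,\infty].\tag{1.1}$$
Assume a Muckenhoupt condition with exponent $r$, and that near zero the marginal utility of consumption is at most a multiple of $\bar U'$. Then $\tilde P^*$ exists whenever $a\ge1/(1+r)$, provided the discount rate is deterministic in the one case $a=1$, $\bar U(0)=-\infty$ (Theorem 4.3). For **every** utility below this threshold we construct a counterexample, without intermediate consumption. We also show that the proviso cannot be dropped for the logarithm (Theorem 4.5).

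The closest earlier result on this second question is that of Kramkov and Weston [12]. Strict local martingales as dual optimizers go back to Kramkov and Schachermayer [11]. The paper [12] treats expected utility of terminal wealth in unconstrained semimartingale markets. It assumes two-sided power bounds on marginal utility over all of $(0,\infty)$, deduces a Muckenhoupt bound for the dual optimizer, and shows that its exponent is sharp for power utilities. The use of a Muckenhoupt test density and the form of the threshold come from that paper.

Its theorem does not apply here, even without consumption, discounting or constraints. In that case the robust investor maximizes $E[-e^{-\bar U/\beta}]$, and this utility violates the two-sided bounds for every CRRA function $\bar U$ other than the logarithm. Our argument uses $\bar U'$ only along a sequence of wealth levels tending to zero, and it needs no upper bound on risk aversion.

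Section 2 sets up the problem. Section 3 constructs the saddle point. Section 4 contains the maximum principle and the criterion for $\tilde P^*$. Section 5 gives the forward-backward system and the counterexamples. Three proofs are deferred to the Appendix. No result of [14] is used.

## 2. Problem formulation

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_t)$ and $\mathcal F=\mathcal F_T$. Stopping times take values in $[0,T]$. We write $E_\tau$ and $E^Q_\tau$ for conditional expectations given $\mathcal F_\tau$ under $P$ and $Q$. Coefficients and controls are progressively measurable.

The bond is constant. The $d$ risky assets have an invertible volatility matrix $\sigma$ and market price of risk $\theta$. We fix constants $\alpha\ge0$, $\bar\alpha>0$, $\beta>0$ and assume the following throughout.

**(H1)** $\int_0^T|\theta_t|^2dt<\infty$ a.s., and $K\subset\mathbb R^d$ is closed, convex and contains $0$.

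**(H2)** The discount rate $\delta$ is nonnegative and bounded.

**(H3)** $U,\bar U:(0,\infty)\to\mathbb R$ are $C^1$, strictly increasing and strictly concave. Their derivatives tend to $\infty$ at $0$ and to $0$ at $\infty$.

The utilities are extended to $0$ by their limits. We set
$$S_t=e^{-\int_0^t\delta_sds},\qquad \underline S=e^{-\|\delta\|_\infty T},\qquad s_K(v)=\sup_{h\in K}(-h\cdot v)\in[0,\infty].$$

A *strategy* consists of a consumption rate $c\ge0$ and amounts $H\in K$, with $\int_0^T(c_t+|\sigma_t^\top H_t|^2)dt<\infty$ a.s. If $\alpha=0$, there is no consumption before $T$. The wealth from initial capital $x>0$ is
$$X_t=x+\int_0^tH_s\cdot\sigma_s(dW_s+\theta_sds)-\int_0^tc_sds .$$
A *plan* $(c,\xi)$ belongs to $\mathcal A(x)$ if, for some $H$, we have $X\ge0$ on $[0,T]$ and $0\le\xi\le X_T$. The set $\mathcal A(x)$ is convex, and it contains every nonnegative plan dominated by one of its elements.

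To shorten formulas, we denote a plan by $c$, with $c_T:=\xi$. Let $\mu$ be the unit mass at $T$, plus Lebesgue measure on $[0,T)$ if $\alpha>0$. Plans are identified when they agree $\mu\otimes P$-a.e. Put $u(t,\cdot)=\alpha U$ for $t<T$ and $u(T,\cdot)=\bar\alpha\bar U$, and define
$$G_\tau(c)=\int_{[\tau,T]}S_t\,u(t,c_t)\,\mu(dt)\in[-\infty,\infty),\qquad G=G_0 .$$
A positive number also denotes the corresponding constant plan. Let $\mathcal A_b(x)$ be the set of plans in $\mathcal A(x)$ that are bounded and bounded away from zero. It contains $k:=x/(1+T)$.

Let $\rho(dt)$ be $\delta_tS_t\,dt$ plus the mass $S_T$ at $T$, so that $\rho([\tau,T])=S_\tau$. Let $\mathcal Q_f$ be the set of probability measures $Q\ll P$ with finite relative entropy, and let $Z^Q$ be the density process of $Q$. As in [2, 14], the penalty is defined by
$$R_\tau(Z)=\int_{[\tau,T]}\log\frac{Z_t}{Z_\tau}\,\rho(dt),\qquad \Gamma_\tau(Q)=E^Q_\tau[R_\tau(Z^Q)],\qquad\Gamma=\Gamma_0 .$$
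With $\varphi(z)=z\log z$, we have $\Gamma(Q)=E\int\varphi(Z^Q_t)\rho(dt)$. For a positive martingale $Z$, integration by parts gives
$$R_\tau(Z)=\int_\tau^TS_t\,d\log Z_t.\tag{2.1}$$

The robust utility and the value function are
$$J(c)=\inf\big\{E_Q[G(c)]+\beta\Gamma(Q):\ Q\in\mathcal Q_f,\ E_Q[G(c)^+]<\infty\big\},\qquad V(x)=\sup_{c\in\mathcal A(x)}J(c).\tag{2.2}$$
For the exponentially integrable plans of [2, 14], the condition $E_Q[G(c)^+]<\infty$ is automatic and $J$ is the criterion used there.

**Lemma 2.1.**

(i) $\Gamma$ is strictly convex on $\mathcal Q_f$, and its sublevel sets are weakly compact in $L^1(P)$.

(ii) Let $Q\in\mathcal Q_f$ and let $Z$ be a positive martingale. Then $R_\tau(Z)^+\in L^1(Q)$ and $E^Q_\tau[R_\tau(Z)]\le\Gamma_\tau(Q)$. In particular, $\Gamma_\tau(Q)\ge0$.

(iii) Let $F\ge G(c)$ be a finite random variable. The infimum in (2.2) is unchanged if it is restricted to measures under which $F$ is bounded above. Moreover $J(c)<\infty$.

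**Proof.** (i) The function $\varphi$ is strictly convex and $\varphi\ge-1/e$. Hence $\Gamma(Q)+1/e\ge\underline S\,E\varphi(Z_T^Q)$, and the sublevel sets are uniformly integrable. They are convex, and norm closed by Fatou's lemma. So they are weakly compact.

(ii) From $\log y\le y-1$ we obtain, $Q$-a.s.,
$$R_\tau(Z)\le R_\tau(Z^Q)+\int_{[\tau,T]}\frac{Z_tZ^Q_\tau}{Z_\tau Z^Q_t}\rho(dt)-S_\tau .$$
The conditional $Q$-expectation of the integral is at most $E_\tau[(Z_T/Z_\tau)\rho([\tau,T])]=S_\tau$. The last assertion is the case $Z\equiv1$.

(iii) Given $Q$ as in (2.2), let $Q^n=Q(\cdot\,|F\le n)$. Then $Z^{Q^n}_t\to Z^Q_t$, and $Z^{Q^n}\le2Z^Q$ for large $n$. Dominated convergence gives $\Gamma(Q^n)\to\Gamma(Q)$. Also $E_{Q^n}G(c)\to E_QG(c)$. Finally, the measure $P(\cdot\,|F\le n)$ shows that $J(c)<\infty$. □

For $\nu$ with $\int_0^T|\sigma_t^{-1}\nu_t|^2dt<\infty$ a.s., set $Z^\nu=\mathcal E\big(-\int(\theta+\sigma^{-1}\nu)\cdot dW\big)$. Every positive local martingale starting at $1$ has this form. For any strategy, Itô's formula shows that
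$$Z^\nu X+\int_0^\cdot Z^\nu_t(c_t+H_t\cdot\nu_t)\,dt\quad\text{is a local martingale.}\tag{2.3}$$

## 3. Optimal strategy

The first lemma is a Brownian version of an argument of Föllmer and Kramkov [9]. It is proved in the Appendix.

**Lemma 3.1.** Every sequence in $\mathcal A(x)$ has forward convex combinations $c^n$ that converge $\mu\otimes P$-a.e. to some $c\in\mathcal A(x)$ and satisfy $\sup_n\int c^nd\mu<\infty$ a.s.

**Proposition 3.2.** The functional $J$ is concave on $\mathcal A(x)$. For $c^n$ and $c$ as in Lemma 3.1, $\limsup_nJ(c^n)\le J(c)$.

**Proof.** Let $c$ be a convex combination of $c^1$ and $c^2$. By Lemma 2.1(iii), $J(c)$ may be computed with measures under which $G(c)$, $G(c^1)$ and $G(c^2)$ are all bounded above. Concavity of $J$ then follows from concavity of $G$.

For the second claim, fix $\varepsilon>0$. The function $u(t,z)-\varepsilon z$ is bounded above, so Fatou's lemma gives
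$$\limsup_nG(c^n)\le G(c)+\varepsilon\sup_n\int c^nd\mu.$$
Thus $\limsup_nG(c^n)\le G(c)$, and $F=0\vee G(c)\vee\sup_nG(c^n)$ is finite. If $F$ is bounded under $Q\in\mathcal Q_f$, Fatou's lemma yields $\limsup_nJ(c^n)\le E_QG(c)+\beta\Gamma(Q)$. We conclude by Lemma 2.1(iii). □

**Theorem 3.3.** Assume (H1)–(H3) and let $x>0$.

(i) $V(x)$ is finite and equals $\sup_{\mathcal A_b(x)}J$. It is attained by a unique plan $c^*$, and $c^*>0$ $\mu\otimes P$-a.e. The portfolio $H^*$ financing $c^*$ is unique. Its wealth $X^*$ is strictly positive on $[0,T]$, and $X_T^*=\xi^*:=c^*_T$.

(ii) The infimum defining $J(c^*)$ is attained by a unique $Q^*$, and $Q^*\sim P$. The plan $c^*$ maximizes $E_{Q^*}G(c)$ over $\mathcal A(x)$. With $Z^*=Z^{Q^*}$,
$$G(c^*)+\beta R_0(Z^*)=V(x)\quad\text{a.s.}\tag{3.1}$$

(iii) The process $p_t=S_tZ^*_t\,\partial_zu(t,c^*_t)$ satisfies
$$E\int p\,c\,d\mu\le E\int p\,c^*d\mu<\infty\qquad\text{for all }c\in\mathcal A(x).\tag{3.2}$$

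**Proof.** *First step: existence.* We have $V(x)\ge J(k)>-\infty$. Apply Lemma 3.1 to a maximizing sequence. By Proposition 3.2, the limit $c^*$ satisfies $J(c^*)=V(x)$. This value is finite by Lemma 2.1(iii). Also $G(c^*)>-\infty$ a.s., since otherwise conditioning $P$ on $\{G(c^*)=-\infty\}$ would give $J(c^*)=-\infty$.

*Second step: the saddle point.* We use a minimax argument, as in [16]. Let $V_b=\sup_{\mathcal A_b(x)}J$. For $c\in\mathcal A_b(x)$, put $f_c(Q)=E_QG(c)+\beta\Gamma(Q)$. This function is convex, with weakly compact sublevel sets.

Take $c^1,\dots,c^m\in\mathcal A_b(x)$. Separation of convex sets in $\mathbb R^m$ and concavity of $G$ give
$$\inf_Q\max_if_{c^i}(Q)=\max_w\inf_Q\sum_iw_if_{c^i}(Q)\le\max_wJ\Big(\sum_iw_ic^i\Big)\le V_b ,$$
where $w$ ranges over the simplex. By the finite intersection property, there is $Q^*\in\mathcal Q_f$ with $f_c(Q^*)\le V_b$ for all $c\in\mathcal A_b(x)$.

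Let $\mathfrak m$ be the finite measure $S_tZ^*_t\,\mu(dt)\,dP$, and write $u(c)$ for $u(t,c_t)$. For $c\in\mathcal A(x)$, apply the last inequality to $(1-\varepsilon)(c\wedge n)+\varepsilon k$. Let $n\to\infty$, use concavity, and let $\varepsilon\to0$. We obtain $u(c)^+\in L^1(\mathfrak m)$ and
$$E_{Q^*}G(c)+\beta\Gamma(Q^*)\le V_b.$$
Taking $c=c^*$ shows that $V(x)=V_b$, that $Q^*$ attains $J(c^*)$, that $u(c^*)\in L^1(\mathfrak m)$, and that $c^*$ maximizes $E_{Q^*}G$. The minimizer $Q^*$ is unique by strict convexity.

*Third step: equivalence and (3.1).* Suppose $P(Z^*_T=0)>0$. For large $n$, let $Q'$ be $P$ conditioned on $\{Z_T^*=0,\ |G(c^*)|\le n\}$. Use convexity of $\varphi$, together with $\varphi(\varepsilon z)=\varepsilon\varphi(z)+\varepsilon z\log\varepsilon$ on $\{Z_T^*=0\}$. This gives
$$\Gamma((1-\varepsilon)Q^*+\varepsilon Q')\le(1-\varepsilon)\Gamma(Q^*)+\varepsilon\Gamma(Q')+\underline S\,\varepsilon\log\varepsilon .$$
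For small $\varepsilon$, this contradicts the minimality of $Q^*$. Hence $Q^*\sim P$.

Next let $h$ be bounded with $E_{Q^*}h=0$. The measure $(1+\varepsilon h)\,dQ^*$ has density process $Z^*_t(1+\varepsilon E^{Q^*}_th)$. Differentiating its cost at $\varepsilon=0$ gives $E_{Q^*}[h(G(c^*)+\beta R_0(Z^*))]=0$. So $G(c^*)+\beta R_0(Z^*)$ is constant, and (3.1) follows.

*Fourth step: (3.2).* Let $c\in\mathcal A(x)$ be bounded away from zero. As $\varepsilon\downarrow0$, the quotients $[u(c^*+\varepsilon(c-c^*))-u(c^*)]/\varepsilon$ increase to $\partial_zu(c^*)(c-c^*)$. They dominate the integrable function $u(c)-u(c^*)$, and their $\mathfrak m$-integrals are nonpositive. So the limit is integrable and has nonpositive integral.

The choices $c=k$ and $c=k/2$ show that $c^*>0$ and that $\partial_zu(c^*)(1+c^*)\in L^1(\mathfrak m)$. For general $c$, use $(1-\varepsilon)c+\varepsilon k$ and let $\varepsilon\to0$. This proves (3.2).

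*Fifth step: uniqueness.* Every optimal plan maximizes the strictly concave functional $\int u(c)\,d\mathfrak m$, so $c^*$ is unique. Any portfolio financing it satisfies $X_T=\xi^*$, since otherwise $\xi^*$ could be increased.

Suppose two such portfolios had $X^1_t>X^2_t$ with positive probability. Switching from the first to the second at time $t$ on that event would increase the terminal wealth, which is impossible. Hence $X^*$ and $H^*$ are unique.

Finally, by (2.3) with $\nu=0$, $Z^0X^*$ is a nonnegative supermartingale. Its terminal value is positive, so it never vanishes. □

**Remark 3.4.** Every class of plans between $\mathcal A_b(x)$ and $\mathcal A(x)$ has the value $V(x)$. An example is the class of plans whose utilities have all exponential moments. The problem restricted to such a class has a solution exactly when the class contains $c^*$.

Define a continuous adapted process $Y$ by
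$$S_tY_t=V(x)-\int_0^t\alpha S_sU(c^*_s)\,ds-\beta\int_0^tS_s\,d\log Z^*_s=G_t(c^*)+\beta R_t(Z^*).\tag{3.3}$$
The second equality follows from (2.1) and (3.1). Writing $dZ^*=-\beta^{-1}Z^*Z^Y\cdot dW$, we obtain
$$dY_t=\Big(\delta_tY_t-\alpha U(c^*_t)+\frac{|Z^Y_t|^2}{2\beta}\Big)dt+Z^Y_t\cdot dW_t,\qquad Y_T=\bar\alpha\bar U(\xi^*).\tag{3.4}$$

## 4. Duality and dynamic maximum principle

Let $\mathcal N$ be the set of $\nu$ for which $Z^\nu$ is defined and $E\int_0^TZ^\nu_ts_K(\nu_t)\,dt<\infty$.

**Lemma 4.1.** For $\nu\in\mathcal N$ and $c\in\mathcal A(x)$,
$$E\Big[\int Z^\nu c\,d\mu-\int_0^TZ^\nu_ts_K(\nu_t)\,dt\Big]\le x.\tag{4.1}$$
If equality holds, then $s_K(\nu)+H\cdot\nu=0$ a.e., and $Z^\nu_tX_t\le E_t\int_{[t,T]}Z^\nu c\,d\mu$ for all $t$.

**Proof.** By (2.3), $Z^\nu X+\int Z^\nu(c-s_K(\nu))\,dt$ is a local supermartingale with drift $-Z^\nu(s_K(\nu)+H\cdot\nu)$. It is bounded below by an integrable variable, so it is a supermartingale. This gives (4.1). In case of equality it is a martingale and $c_T=X_T$. Both remaining claims follow, since $s_K\ge0$. □

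**Theorem 4.2 (maximum principle).** Assume (H1)–(H3). A plan $c\in\mathcal A(x)$, with $\xi=c_T$, is optimal if and only if there are $\lambda>0$, $\nu\in\mathcal N$ and an equivalent measure $Q\in\mathcal Q_f$, with density process $Z$, such that:

(a) $G(c)+\beta R_0(Z)$ is a.s. equal to a finite constant;

(b) $\bar\alpha S_TZ_T\bar U'(\xi)=\lambda Z^\nu_T$ a.s. and, if $\alpha>0$, $\alpha S_tZ_tU'(c_t)=\lambda Z^\nu_t$ $dt\otimes dP$-a.e.;

(c) equality holds in (4.1).

In that case $Q=Q^*$ and $s_K(\nu)+H^*\cdot\nu=0$ a.e.

We call such a pair $(\lambda,\nu)$ a *multiplier*. By (b), it is unique when $\alpha>0$.

**Proof.** Necessity is proved in the Appendix. For sufficiency, let $v$ be the constant in (a). By Lemma 2.1(ii), $J(c)\ge v$, and $Q$ attains this bound. For $c'\in\mathcal A(x)$, concavity, (b), (c) and (4.1) give
$$E_QG(c')\le E_QG(c)+\lambda E\int Z^\nu(c'-c)\,d\mu\le E_QG(c).$$
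Hence $J(c')\le v$, and $c$ is optimal. The last assertions follow from Theorem 3.3 and Lemma 4.1. □

We now ask whether $Z^\nu$ is a true martingale. For $r>0$, consider the following condition.

**(M$_r$)** There are $\nu^\circ$ with $s_K(\nu^\circ)=0$ a.e. and a constant $C$ such that $Z^\circ=Z^{\nu^\circ}$ satisfies $E_\tau[(Z^\circ_\tau/Z^\circ_T)^r]\le C$ for all stopping times $\tau$.

This is the Muckenhoupt condition $(A_p)$ with $p=1+1/r$. With $\nu^\circ=0$, it holds for every $r$ if $\theta$ is bounded.

We use three classical facts about the stochastic exponential $Z=\mathcal E(N)$ of a continuous local martingale [10, Chapters 2 and 3].

1. The bound in (M$_r$) holds for some $r>0$ if and only if $N\in BMO$.
2. In that case $Z$ is a uniformly integrable martingale, and $E_\tau[(Z_T/Z_\tau)^q]\le C$ for some $q>1$ and all $\tau$.
3. If the bound holds for $r$, then it holds for some $r'>r$.

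**Theorem 4.3.** Assume (H1)–(H3) and (M$_r$). Assume that $\alpha U'\le C\bar U'$ on $(0,1]$ for some constant $C$, and that the index (1.1) satisfies
$$a\ge\frac1{1+r}.$$
If $a=1$ and $\bar U(0)=-\infty$, assume also that $\delta$ is deterministic.

Then, for every $x>0$, the multiplier $(\lambda^*,\nu^*)$ is unique and $Z^{\nu^*}$ is a true martingale. The probability measure $d\tilde P^*=Z^{\nu^*}_TdP$ is equivalent to $P$, and
$$E_{\tilde P^*}\Big[\xi^*+\int_0^T\big(c^*_t-s_K(\nu^*_t)\big)dt\Big]=x .$$

The proof is in the Appendix. By Lemma 4.1, $\tilde P^*$ maximizes the penalized price of $c^*$ among all probability measures $Z_T^\nu\,dP$ with $\nu\in\mathcal N$. This is the dual attainment sought in [14], with no uniform bounds on the competing measures. The comparison between $U'$ and $\bar U'$ is automatic if $U=\bar U$ or $\alpha=0$.

**Corollary 4.4.** Let $U=\bar U$ have constant relative risk aversion $\gamma>0$. The conclusion of Theorem 4.3 holds, for every $K$ as in (H1), in each of the following cases:

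- $\gamma>1$ and $\int\theta\cdot dW\in BMO$;
- $\gamma=1$, $\int\theta\cdot dW\in BMO$ and $\delta$ is deterministic;
- $\gamma<1$ and $\theta$ is bounded.

**Proof.** Here $a=\gamma$. Apply Theorem 4.3 with $\nu^\circ=0$. □

**Theorem 4.5 (sharpness).** Let $\alpha=0$, $\bar\alpha=1$, $\beta>0$, $d=2$, $\sigma=\mathrm{Id}$ and $K=\mathbb R\times\{0\}$.

(i) Let $r>0$, and let $\bar U$ be any utility as in (H3) with $a<1/(1+r)$. Take $\delta=0$. There are $\theta$ satisfying (H1) and (M$_r$), and $x>0$, such that every multiplier has $E[Z^\nu_T]<1$.

(ii) Let $\bar U=\log$ and $\theta=0$. There are a random $\delta$ satisfying (H2), and $x>0$, such that every multiplier has $E[Z_T^\nu]<1$.

The two parts are proved in Examples 5.3 and 5.4.

**Remark 4.6.** Take $\alpha=0$ and deterministic discounting. Then $\tilde P^*$ exists for all markets satisfying (M$_r$), all constraint sets and all $x$ if and only if $a\ge1/(1+r)$. For the class of all markets with $\int\theta\cdot dW\in BMO$, the exact condition is $a\ge1$. We do not prove necessity when $\alpha>0$. Nor do we classify all utilities with $a=1$ and $\bar U(0)=-\infty$ under random discounting.

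## 5. Forward-backward system and examples

Consider the system
$$\begin{cases}
dX=H\cdot\sigma(dW+\theta\,dt)-c\,dt,&X_0=x,\\
dY=\big(\delta Y-\alpha U(c)+\tfrac1{2\beta}|Z^Y|^2\big)dt+Z^Y\cdot dW,&Y_T=\bar\alpha\bar U(X_T),\\
dZ=-\tfrac1\beta Z\,Z^Y\cdot dW,&Z_0=1,\\
dD=-D(\theta+\sigma^{-1}\nu)\cdot dW,&D_T=\bar\alpha S_TZ_T\bar U'(X_T).
\end{cases}\tag{5.1}$$
It is coupled by the conditions
$$H\in K,\qquad s_K(\nu)+H\cdot\nu=0,\qquad c=(U')^{-1}\Big(\frac{D}{\alpha SZ}\Big),$$
with $c=0$ if $\alpha=0$. Call a solution *proper* if $X$ and $D$ are positive, $Z$ is the density process of a measure in $\mathcal Q_f$, and $DX+\int Dc\,dt$ is of class (D).

**Theorem 5.1.** Under (H1)–(H3), the system has a proper solution. In every proper solution, $(c,X_T)$ is the optimal plan, $H=H^*$, $Z=Z^*$, $Y$ is given by (3.3), and $(D_0,\nu)$ is a multiplier.

**Proof.** Existence follows from (3.4), Theorem 4.2 and Lemma 4.1, with $D=\lambda Z^\nu$.

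Conversely, take a proper solution. The second and third equations, with (2.1), give condition (a) of Theorem 4.2 with constant $Y_0$. Condition (b) is part of the system. By (2.3), $DX+\int Dc\,dt$ is a local martingale plus the increasing process $\int Ds_K(\nu)\,dt$. Since it is of class (D), localization and monotone convergence give $\nu\in\mathcal N$ and (c). Theorems 4.2 and 3.3 complete the proof. □

Both counterexamples rest on one construction, in the setting of Theorem 4.5. Unhedgeable news repeatedly doubles the marginal value of wealth. After each doubling, the investor stakes part of her wealth on an unlikely event in which money is more useful.

**Lemma 5.2.** Let $I_0,I_1$ be positive functions on $(0,\infty)$, with $I_0$ strictly decreasing to $0$. Suppose that for some $q\in(0,1)$,
$$\sum_n\frac{I_0(2^{qn})}{I_1(2^{n+1})}<\infty.\tag{5.2}$$
Then there are constants $x,y>0$, an event $A\in\mathcal F_{T/2}$, and positive local martingales $X=x+\int H^1dW^1$ and $D=y+\int\psi\,dW^2$ on $[0,T/2]$, with the following properties:

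- $D_{T/2}$ takes countably many values;
- $X_{T/2}=I_1(D_{T/2})$ on $A$, and $X_{T/2}=I_0(D_{T/2})$ on $A^c$;
- $E[D_{T/2}X_{T/2}]=xy$ and $E[D_{T/2}]<y$.

**Proof.** Put $y_n=2^n$, $x_n=I_0(y_n^q)$ and $w_n=I_1(y_{n+1})$. Choose $m\ge1$ such that $w_n>x_n$ for $n\ge m$. For such $n$, set
$$f_n=\frac{y_n-y_n^q}{2y_n-y_n^q}\in(0,\tfrac12),\qquad h_n=\frac{x_n-x_{n+1}}{w_n-x_{n+1}}\in\Big(0,\frac{x_n}{w_n}\Big].$$
Take times $0=t_m<t_{m+1}<\cdots\uparrow T/2$, and let $(x,y)=(x_m,y_m)$. If stage $n$ is reached, it starts at $t_n$ from $(X,D)=(x_n,y_n)$ and has two parts.

1. On the first half of $[t_n,t_{n+1}]$, $X$ is constant. The process $D$ is the martingale closed by a two-valued function of the increment of $W^2$. It ends at $y_{n+1}$ with probability $f_n$, and at $y_n^q$ otherwise. In the latter case both processes stop, and the outcome lies in $A^c$.
2. Otherwise, on the second half, $D$ is constant and $X$ is constructed in the same way from $W^1$. With probability $h_n$ it ends at $w_n$; then both processes stop, and the outcome lies in $A$. With probability $1-h_n$ it ends at $x_{n+1}$, and stage $n+1$ begins.

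Stage $n$ is reached with probability $P_n=\prod_{j=m}^{n-1}f_j(1-h_j)\to0$, so the construction stops a.s. Since $1-2f_j\le y_j^{q-1}$ and $\sum h_j<\infty$,
$$y_nP_n=y\prod_{j=m}^{n-1}2f_j(1-h_j)\ \downarrow\ \ell>0.$$
Up to time $t_n$, both $D$ and $DX$ are bounded martingales. The event that stage $n$ is reached contributes $y_nP_n\to\ell$ to $E[D_{t_n}]$. It contributes $x_ny_nP_n\to0$ to $E[D_{t_n}X_{t_n}]$. Monotone convergence on the complementary events gives $E[D_{T/2}]=y-\ell$ and $E[D_{T/2}X_{T/2}]=xy$. □

In the setting of Theorem 4.5, $s_K$ takes only the values $0$ and $\infty$. So conditions (b) and (c) determine $\lambda=E[p_T\xi^*]/x$ and $Z_T^\nu=p_T/\lambda$. It therefore suffices to exhibit one multiplier with $E[Z_T^\nu]<1$.

**Example 5.3 (a utility below the threshold).** Let $\delta=0$ and $a<1/(1+r)$. Choose $a'>a$, $r'>r$ and $q<1$ such that $q/a'>1+r'$.

Since $a<1$, $\bar U(0)$ is finite. Thus $v=-\beta e^{-\bar U/\beta}$ is a bounded Inada utility. Let $I_0=(v')^{-1}$. Concavity and boundedness of $v$ give $I_0(y)\le C/y$ for all $y$. The definition of $a$ gives $I_0(y)\le Cy^{-1/a'}$ for large $y$.

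Define a Brownian motion $B$, independent of $\mathcal F_{T/2}$, by
$$B_{s(t)}=\int_{T/2}^t(T-s)^{-1/2}dW^1_s,\qquad s(t)=\log\frac{T}{2(T-t)}.$$
Let $\vartheta$ be its exit time from $(-1,1)$. We use two classical facts. First, $P(\vartheta>s)\sim\frac4\pi e^{-\pi^2s/8}$. Second, exponential moments of the exit time of any order below $\pi^2/8$ are bounded uniformly in the starting point.

Choose $\kappa>0$ with $r'\kappa^2/2=\pi^2/8$, and put
$$\zeta=\exp(-\kappa B_\vartheta-\kappa^2\vartheta/2),\qquad I_1(y)=E[\zeta I_0(y\zeta)]<\infty .$$
For large $y$, define $s$ by $\kappa^2s/2=\kappa+\log y$. The event $\{s<\vartheta\le s+1\}$ has probability at least $C^{-1}y^{-r'}$, and on it $C^{-1}/y\le\zeta\le1/y$. Hence $I_1(y)\ge C^{-1}y^{-1-r'}$, and (5.2) holds.

Take $x,y,A,X,D$ from Lemma 5.2. Set $\theta^2=0$ and
$$\theta^1_t=\kappa(T-t)^{-1/2}\,\mathbf 1_A\,\mathbf 1_{\{T/2<t<T,\ s(t)<\vartheta\}} .$$
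Then $\int_0^T|\theta|^2dt=\kappa^2\vartheta\mathbf 1_A$ is finite, and $Z^0_T=\zeta\mathbf 1_A+\mathbf 1_{A^c}$. Since $r\kappa^2/2<\pi^2/8$, the strong Markov property gives (M$_r$) with $\nu^\circ=0$.

For $t\ge T/2$, put $D_t=D_{T/2}Z^0_t$. Then $D=yZ^\nu$ with $\nu^1=0$, so $s_K(\nu)=0$. Let $\xi=I_0(D_T)$.

On $A^c$ we have $\xi=X_{T/2}$. On each of the countably many events $A\cap\{D_{T/2}=y_{n+1}\}$, $\xi$ is a function of the increments of $W^1$ after $T/2$. Its price there is $I_1(y_{n+1})=X_{T/2}$. By martingale representation, it is replicated with the first asset and with nonnegative wealth. So $\xi$ is attainable from $x$, and $E[D_T\xi]=xy$.

Let $N=E[e^{-\bar U(\xi)/\beta}]$ and $Z_T=e^{-\bar U(\xi)/\beta}/N$. This density is positive and bounded. It satisfies condition (a) of Theorem 4.2, and $Z_T\bar U'(\xi)=D_T/N$. Thus $\xi$ is optimal and $(y/N,\nu)$ is a multiplier. Since $E[Z^\nu_T]=E[D_{T/2}]/y<1$, Theorem 4.5(i) is proved.

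**Example 5.4 (logarithmic utility with random discounting).** Let $\theta=0$ and $\bar U=\log$, and put
$$I_1(y)=y^{-\beta/(\beta+1)},\qquad I_0(y)=(2y)^{-2\beta/(2\beta+1)} .$$
Since $2\beta/(2\beta+1)>\beta/(\beta+1)$, (5.2) holds for $q$ close to $1$. Apply Lemma 5.2 and keep $X$ and $D$ constant after $T/2$. Set
$$\delta_t=\frac{2\log2}{T}\,\mathbf 1_{A^c}\mathbf 1_{\{t>T/2\}} .$$
Then $S_T=1$ on $A$ and $S_T=1/2$ on $A^c$. The variable $\xi=X_T$ is bounded and satisfies $S_T\,\xi^{-1-S_T/\beta}=D_T$.

Let $N=E[\xi^{-S_T/\beta}]$ and
$$Z_T=\frac{\xi^{-S_T/\beta}}N=\frac{D_T\,\xi}{NS_T}.$$
This density has finite entropy, because $D_T$ is integrable and $\xi(1+|\log\xi|)$ is bounded. It is $\mathcal F_{T/2}$-measurable and $\rho$ is carried by $[T/2,T]$, so $R_0(Z)=\log Z_T$.

Conditions (a)–(c) now hold with $\lambda Z^\nu=D/N$, and $E[Z_T^\nu]<1$. This proves Theorem 4.5(ii).

In this example $P(\xi=x_n)\ge\ell\,2^{-n-1}$, while $x_n$ decreases geometrically. So $\log\xi$ does not have all exponential moments. By Remark 3.4, the problem restricted to exponentially integrable utilities has no solution.

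## 6. Appendix

### 6.1. Proof of Lemma 3.1

Let $\Pi^n=X^n+\int_0^\cdot c^ndt\ge0$ be the gains processes, and let $\mathbb D=(\mathbb Q\cap[0,T])\cup\{T\}$. Every sequence of nonnegative measurable functions on a probability space has forward convex combinations that converge a.e. in $[0,\infty]$ [5, Lemma A1.1]. We apply this on a countable disjoint union of measure spaces. We may thus assume that $c^n\to c$ $\mu\otimes P$-a.e. and that $\Pi^n_t\to\Pi_t$ a.s. for $t\in\mathbb D$.

By (2.3) and Fatou's lemma, $E[Z^0_t\Pi_t]\le x$. So $\Pi_t$ is finite, and $\sup_n\int c^nd\mu\le\sup_n\Pi^n_T<\infty$.

Let $\nu$ be such that $\sigma^{-1}\nu$ and $s_K(\nu)$ are bounded, and choose a constant $C\ge\int_0^Ts_K(\nu)\,dt$. Then
$$Z^\nu\Big(\Pi^n+C-\int_0^\cdot s_K(\nu)\,dt\Big)\tag{6.1}$$
is a nonnegative supermartingale. By Fatou's lemma, the same holds along $\mathbb D$ with $\Pi$ in place of $\Pi^n$. It therefore holds on $[0,T]$ for the process $\bar\Pi$ of right limits of $\Pi$, with $\bar\Pi_T=\Pi_T$. Moreover $\bar\Pi_0\le x$.

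For $\nu=0$, the Doob–Meyer decomposition, martingale representation and Itô's formula give
$$\bar\Pi=\bar\Pi_0+\int_0^\cdot H\cdot\sigma(dW+\theta\,dt)-B,$$
where $B$ is predictable and increasing with $B_0=0$. For general $\nu$, the supermartingale property (6.1) then implies $s_K(\nu)+H\cdot\nu+\dot B\ge0$ a.e. Here $\dot B$ is the density of the absolutely continuous part of $B$.

Write $K=\bigcap_j\{h:-h\cdot v_j\le s_K(v_j)\}$, a countable intersection with every $s_K(v_j)$ finite. Take $\nu=mv_j\mathbf 1_{\{|\sigma^{-1}v_j|\le l\}}$ and let $m,l\to\infty$. This shows that $H\in K$ a.e.

Finally, Fatou's lemma gives $\bar\Pi_t\ge\int_0^tc\,ds$ and $\bar\Pi_T\ge\int c\,d\mu$. So $H$ finances $c$ from $x$. □

### 6.2. Proof of necessity in Theorem 4.2

Condition (a) is (3.1). In the spirit of the utility gradient approach [6], we obtain the multiplier as the marginal value of extra income. Put
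$$\Lambda(c)=E\int pc\,d\mu,\qquad M_t=E_t\int_{[t,T]}pc^*d\mu,\qquad\tau_n=\inf\{t:X_t^*\le1/n\text{ or }M_t\ge n\}\wedge T,$$
for $n>\max(1/x,M_0)$. Both $X^*$ and $M$ are continuous, and $X^*>0$. So, almost surely, $\tau_n=T$ for all large $n$.

*First step: a linear price for income.* Let $\mathcal I$ be the vector space of bounded adapted càdlàg processes that are constant on $[\tau_n,T]$ for some $n$. For $e\in\mathcal I$, let $w(e)$ be the supremum of $\Lambda(c)$ over strategies with $X+e\ge0$ and $0\le c_T\le X_T+e_T$. We set $\sup\emptyset=-\infty$.

The function $w$ is concave, and $w(e)\ge0$ when $|e|\le x$. By (3.2), $w(0)=\Lambda(c^*)<\infty$. Hence $w<\infty$ everywhere, and the directional derivative of $w$ at $0$ is finite and superlinear. The Hahn–Banach theorem gives a linear functional $\ell$ on $\mathcal I$ with
$$w(e)\le w(0)+\ell(e)\qquad(e\in\mathcal I).\tag{6.2}$$

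Suppose $e$ is constant after $\tau_n$ and $e_T=0$. Since $X^*\ge1/n$ on $[0,\tau_n]$, the optimal plan remains feasible for $\pm\varepsilon e$ when $\varepsilon$ is small. So $\ell(e)=0$. Thus $\ell(e)$ depends only on $e_T$.

*Second step: the price is given by a local martingale.* Let $\tau\le\tau_n$ be a stopping time, let $\eta\ge0$ be bounded and $\mathcal F_\tau$-measurable, and put $e=\eta\mathbf 1_{[\tau,T]}$.

Keeping the extra income until $T$ gives $w(e)\ge w(0)+E[\eta p_T]$. For small $\varepsilon$, multiply $(c^*,H^*)$ from $\tau$ onwards by $1-\varepsilon\eta/X^*_\tau\in[0,1]$. This is allowed because $K$ is convex and contains $0$. It gives $w(-\varepsilon e)\ge w(0)-\varepsilon E[\eta M_\tau/X^*_\tau]$. By (6.2),
$$E[\eta p_T]\le\ell(e)\le E[\eta M_\tau/X^*_\tau]\le n^2E[\eta].\tag{6.3}$$

So $\ell$ is represented on $L^\infty(\mathcal F_{\tau_n})$ by a bounded $\mathcal F_{\tau_n}$-measurable density. These densities are consistent in $n$. They define a continuous local martingale $D$, bounded on each $[0,\tau_n]$, such that $\ell(e)=E[D_{\tau_n}e_{\tau_n}]$ whenever $e$ is constant after $\tau_n$.

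By (6.3),
$$0<E_t[p_T]\le D_t\le M_t/X^*_t\qquad(0\le t\le T).\tag{6.4}$$
At $t=T$ both bounds equal $p_T$. Thus $D=\lambda Z^\nu$ for some $\lambda>0$ and some $\nu$, and $D_T=p_T$.

*Third step: consumption.* Suppose $\alpha>0$. Let $g$ be progressively measurable with $|g|\le(c^*\wedge1)\mathbf 1_{[0,\tau_n)}$. The plan $c^*+g$ is feasible for $e=\int_0^\cdot g\,dt$. So (6.2) gives
$$E\int_0^T pg\,dt\le E\Big[D_{\tau_n}\int_0^{\tau_n}g\,dt\Big]=E\int_0^TDg\,dt .$$
Both signs of $g$ are allowed and $c^*>0$. Hence $p=D$ a.e., which completes (b).

*Fourth step: the portfolio.* Fix $h\in K$. Let $\Theta=\{(t,\omega):(h-H^*)\cdot\nu<0\}$ and
$$e=-\int_0^\cdot\mathbf 1_\Theta(h-H^*)\cdot\sigma(dW+\theta\,dt).$$
Stop $e$ at the time $\tau$ which is the smaller of $\tau_n$ and the first time that $|e|$ reaches $n$. Replace $H^*$ by $h$ on $\Theta\cap[0,\tau]$. Together with the stopped income $e$, this portfolio finances $c^*$. By (6.2) and Itô's formula,
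$$0\le E[D_\tau e_\tau]=E\int_0^\tau D\,\mathbf 1_\Theta\,(h-H^*)\cdot\nu\,dt.$$
The equality follows by localization, since $De$ is bounded on $[0,\tau]$ and its drift has one sign.

Letting $n\to\infty$ shows that $\Theta$ is null. Letting $h$ run through a countable dense subset of $K$, we obtain $s_K(\nu)=-H^*\cdot\nu$ a.e.

*Fifth step: the budget.* By (2.3), $DX^*+\int_0^\cdot Dc^*dt$ is a local martingale plus $\int_0^\cdot Ds_K(\nu)\,dt$. By (6.4) and (b), it lies between $0$ and the martingale $E_t\int pc^*d\mu$, so it is of class (D). Localization and monotone convergence give
$$E\int Dc^*d\mu=\lambda x+E\int_0^TDs_K(\nu)\,dt.$$
So $\nu\in\mathcal N$ and (c) holds. □

### 6.3. Proof of Theorem 4.3

Let $(\lambda,\nu)$ be any multiplier. Put $D=\lambda Z^\nu$ and $M_t=E_t\int_{[t,T]}Dc^*d\mu$. By Lemma 4.1, $DX^*\le M$. It suffices to show that $D$ is a martingale. Indeed, $D_t=E_t[p_T]$ is then unique, and the budget identity is (c).

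Below, $C$ denotes constants that do not depend on $n$, on $L$ or on the stopping times.

*First step: a criterion.* For numbers $x_n\downarrow0$ with $x_n<x\wedge1$, let $\tau_n=\inf\{t:X^*_t\le x_n\}\wedge T$. Suppose that for some such sequence and some $L>0$,
$$E^{Q^*}_{\tau_n}\big[G_{\tau_n}(c^*)-G_{\tau_n}(Lx_n)\big]\le0\quad\text{on }\{\tau_n<T\}.\tag{6.5}$$
We claim that $D$ is then a martingale.

By concavity, $\partial_zu(c^*)(c^*-Lx_n)\le u(c^*)-u(Lx_n)$. Together with (b) and (6.5), this gives, on $\{\tau_n<T\}$,
$$x_nD_{\tau_n}\le M_{\tau_n}\le Lx_n\,E_{\tau_n}\int D\,d\mu .$$
On $[0,\tau_n]$ we have $D\le M/x_n$, so $D$ stopped at $\tau_n$ is of class (D). Therefore
$$\lambda=E[D_{\tau_n}]\le E[D_T]+L\,E\Big[\mathbf 1_{\{\tau_n<T\}}\int D\,d\mu\Big].$$
Now $E\int D\,d\mu\le\lambda(1+T)$, and $P(\tau_n<T)\to0$ because $X^*>0$. Hence $E[D_T]\ge\lambda$, which proves the claim.

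*Second step: bounds on $Y$.* Let $dQ^\circ=Z_T^\circ dP$. By fact 2 of Section 4 and Doob's inequality, $Q^\circ\in\mathcal Q_f$ and $\Gamma_\tau(Q^\circ)\le C$ for all $\tau$. Since $s_K(\nu^\circ)=0$, the process $X^*+\int c^*dt$ is a $Q^\circ$-supermartingale.

Take conditional expectations in (3.3) under $Q^*$ and under $Q^\circ$. Lemma 2.1(ii) and the bound $u(t,z)\le C(1+z)$ give
$$E^{Q^*}_\tau G_\tau(c^*)\le S_\tau Y_\tau\le E^{Q^\circ}_\tau G_\tau(c^*)+C\le C(1+X^*_\tau).\tag{6.6}$$
Put $g(z)=\bar U(1)-\bar U(z)$. The comparison between $U'$ and $\bar U'$ gives
$$-G_\tau(z)\le C(1+g(z))\qquad(0<z\le1).\tag{6.7}$$

In the remaining steps we write $\tau=\tau_n$ and work on $\{\tau<T\}$, where $X^*_\tau=x_n$.

*Third step: the case $a>1$.* We have
$$G_\tau(c^*)\le\bar\alpha\underline S\,\bar U(\xi^*)+C\Big(1+\int_{[\tau,T]}c^*d\mu\Big).$$
By Jensen's inequality under $Q^\circ$, (6.6) and (6.7), the left side of (6.5) is at most
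$$C_1\big(1+g(Lx_n)\big)-\bar\alpha\underline S\,g(x_n)\tag{6.8}$$
when $Lx_n\le1$. The constant $C_1$ does not depend on $n$ or $L$.

Fix $0<\eta<a-1$. Since $g(z/2)\ge z\bar U'(z)/2$ for $z\le1$, the function $z^\eta g(z)$ is unbounded near $0$. In particular $g(0+)=\infty$. Choose $L>1$ with $\bar\alpha\underline SL^\eta\ge2C_1$.

If $g(z)<L^\eta g(Lz)$ held for all small $z$, iteration would show that $z^\eta g(z)$ is bounded near $0$. So there is a sequence $x_n\downarrow0$ with $g(x_n)\ge L^\eta g(Lx_n)$ and $g(Lx_n)\ge1$. Along this sequence (6.8) is nonpositive, and (6.5) holds.

*Fourth step: the case $a\le1$.* If $a<1$, then $\bar U'$ is integrable at $0$. So, under our hypotheses, either $\bar U(0)>-\infty$ or $\delta$ is deterministic.

By fact 3 of Section 4, we may increase $r$ so that $a>1/(1+r)$. Put $\varepsilon=r/(1+r)$. Then $z^{1-\varepsilon}\bar U'(z)$ is unbounded near $0$. Choose $z_n\downarrow0$ such that
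$$k_n:=z_n^{1-\varepsilon}\bar U'(z_n)=\max_{z_n\le z\le1}z^{1-\varepsilon}\bar U'(z)\ge1 .$$
Integrating the resulting bound on $\bar U'$, and using concavity, we obtain
$$u(t,z)-u(t,z_n)\le Ck_n(z^\varepsilon+z)\quad(z\ge0),\qquad g(z_n)\le Ck_n,\tag{6.9}$$
$$\bar U(z)-\bar U(z_n)\le-\tfrac12k_nz_n^\varepsilon\quad(z\le z_n/2).\tag{6.10}$$

Set $x_n=z_n/L$, with $L>1$ to be chosen, and define
$$\bar\tau=\inf\Big\{t\ge\tau:X^*_t+\int_\tau^tc^*ds\ge1\Big\}\wedge T,\qquad\Sigma=X^*_{\bar\tau}+\int_\tau^{\bar\tau}c^*ds\le1 .$$
Hölder's inequality and (M$_r$) give
$$E_\tau[\Sigma^\varepsilon]\le\big(E^{Q^\circ}_\tau\Sigma\big)^\varepsilon\,\big(E_\tau[(Z^\circ_\tau/Z^\circ_T)^r]\big)^{1-\varepsilon}\le Cx_n^\varepsilon.\tag{6.11}$$

Consider the random variable
$$\Delta=\int_\tau^{\bar\tau}\alpha S_t\big(U(c^*_t)-U(z_n)\big)dt+\Big(S_{\bar\tau}Y_{\bar\tau}-E^{Q^*}_{\bar\tau}G_{\bar\tau}(z_n)\Big).$$
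By (6.9) and Hölder's inequality in time, the integral is at most $Ck_n\Sigma^\varepsilon$. We bound the second term on two events.

- On $\{\bar\tau<T\}$ we have $\Sigma=1$. By (6.6), (6.7) and (6.9), the term is at most $Ck_n=Ck_n\Sigma^\varepsilon$.
- On $\{\bar\tau=T\}$ the term equals $\bar\alpha S_T(\bar U(\xi^*)-\bar U(z_n))$, and $\xi^*\le\Sigma$. It is at most $Ck_n\Sigma^\varepsilon$ by (6.9). If $\Sigma\le z_n/2$, it is at most $-\kappa k_nz_n^\varepsilon$ by (6.10), where $\kappa=\bar\alpha\underline S/2$.

Since $\mathbf 1_{\{\Sigma\le z_n/2\}}\ge1-(2\Sigma/z_n)^\varepsilon$, these bounds combine to
$$\Delta\le k_n\big(C\Sigma^\varepsilon-\kappa z_n^\varepsilon\big).\tag{6.12}$$

Suppose first that $\bar U(0)>-\infty$. Then $u$ is bounded below. By (6.6), $Y$ is bounded on $[\tau,\bar\tau]$. By (3.4),
$$\frac{Z^*_{\bar\tau}}{Z^*_\tau}=\exp\Big(\frac1\beta\Big[Y_\tau-Y_{\bar\tau}+\int_\tau^{\bar\tau}\big(\delta Y-\alpha U(c^*)\big)dt\Big]\Big)\le C .$$
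So (6.11) also holds under $Q^*$. The first inequality in (6.6), applied at $\bar\tau$, shows that the left side of (6.5) is at most $E^{Q^*}_\tau\Delta$.

Suppose instead that $\delta$ is deterministic. Then $G_\tau(z_n)$ is $\mathcal F_\tau$-measurable, and $G_{\bar\tau}(z_n)$ is $\mathcal F_{\bar\tau}$-measurable. By (3.4),
$$\Xi_t=S_tY_t+\int_\tau^t\alpha S_sU(c^*_s)\,ds$$
is a local $P$-submartingale on $[\tau,\bar\tau]$. It is bounded above by (6.6), so $\Xi_\tau\le E_\tau\Xi_{\bar\tau}$. Also $\Delta=\Xi_{\bar\tau}-G_\tau(z_n)$. By (6.6), the left side of (6.5) is at most $\Xi_\tau-G_\tau(z_n)\le E_\tau\Delta$.

In both cases, (6.11) and (6.12) bound the left side of (6.5) by
$$k_nz_n^\varepsilon\,\big(CL^{-\varepsilon}-\kappa\big).$$
This is negative for $L$ large enough, independently of $n$. So (6.5) holds, and $D$ is a martingale by the first step. □
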